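# Choosing the weights and the penalty in long-memory regression: optimal bounds for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression with an arbitrary design and Gaussian errors whose conditional covariances are bounded by $c(1+|i-l|)^{-\gamma}$. Under this assumption, Caron Parte, Dedecker and Michel proved an oracle inequality with a penalty of order $(m/n)^\gamma$. We construct a penalized estimator that satisfies their inequality and also matches, with no logarithmic loss, an oracle that chooses a bandwidth and weights at each design point. For every design in the estimation interval, it is minimax up to a constant over all Hölder classes of regularity at most one. The minimax risk is expressed through the capacities of the sets of visiting times. We show that no estimator has this property for all regularities. We also disprove the validity of the penalty conjectured by these authors for $\rho$-dependent designs, and determine for which regularities up to one the corresponding rate can be attained.

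## 1 Introduction

We consider the regression model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$
Given the design $\mathbf X_n=(X_i)_{i\le n}$, the errors form a centered Gaussian vector with an unknown covariance matrix $\Sigma$, which may depend on $\mathbf X_n$. We want to recover $f^*$ at the $N$ design points lying in an interval $I$. The only information on $\Sigma$ is that, for some $\gamma\in(0,1)$ and $c=c(\mathbf X_n)>0$,
$$|\Sigma_{il}|\le \Gamma_{il}:=c\,(1+|i-l|)^{-\gamma}\qquad\text{whenever }X_i,X_l\in I. \tag{1.2}$$

Let $\hat f_m$ be the least-squares piecewise polynomial on the regular partition of $I$ of size $m$. Building on [1, 3], Caron Parte, Dedecker and Michel [4, Theorem 3.2] select $\hat m$ with a penalty proportional to $c(m/N)^\gamma$. Write $\mathbb E_X$ for the expectation given the design and $\|\cdot\|_N$ for the empirical norm. Their result reads
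$$\mathbb E_X\|\hat f_{\hat m}-f^*\|_N^2\le C\min_m\Big\{\mathbb E_X\|\hat f_m-f^*\|_N^2+c\,(m/N)^\gamma\Big\}, \tag{1.3}$$
where we have absorbed their spectral remainder, which is $O(cN^{-\gamma})$. For a function of regularity $s$, this gives the rate $N^{-2s\gamma/(2s+\gamma)}$. That rate is optimal for the equispaced design [8, 15]. For an i.i.d. design independent of the errors, the optimal rate is the faster
$$\varphi_n=n^{-2s/(2s+1)}+n^{-\gamma},$$
see [5, 16, 10]. Kulik and Lorek [9] obtain the same behavior for kernel estimators with Gaussian linear predictors. As far as we know, (1.3) is the best available bound for a general design.

Our main result, Theorem 3.1, strengthens (1.3) under the same assumptions. The design is observed, so we can see which observations near a point are far apart in time and give them more weight. We select among such weighted estimators with an explicit penalty. The selected estimator satisfies (1.3). Its risk is also bounded by the average, over the design points, of the best pointwise trade-off between bias and noise.

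For $s\le1$, this second bound is optimal for each individual design (Theorem 3.2). The gain over (1.3) can be a power of $n$. For instance, the rate $\varphi_n$ is attained adaptively, for $s>1$ as well, as soon as a random fraction of the design is i.i.d., whatever the other points are (Corollary 3.1). We then examine the penalty conjectured in [4, Section 4] for $\rho$-dependent designs. It can yield an inconsistent estimator. For these designs and $s\le 1$, the rate $\varphi_n$ can be guaranteed, up to a logarithm in the boundary cases, exactly when $2s/(2s+1)$ does not lie in $(1/2,\gamma)$.

For independent errors, design-dependent local rates are studied in [7, 6, 13]. There the relevant quantity is the number of points in a window; here it is a capacity. We borrow three further ideas: the geometric grid of noise levels from Lepski's method [12], the compensation of a Gaussian cross term by a quadratic term as in Bellec [2], and Frostman's maximum principle (see [11]). The versions we need are proved below. As in [4, Theorem 3.2], the procedure uses $c$ and $\gamma$, and we do not address their calibration.

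Section 2 introduces the weighted estimators. Section 3 contains the oracle inequality and the results on its optimality. Section 4 deals with $\rho$-dependent designs. The proofs are in the appendix.

## 2 Regression on a given interval via weighted local polynomials

### 2.1 Model and notation

We take $I=[0,1]$, set $A=\{i:X_i\in I\}$, and assume $N=|A|\ge1$. A function $g$ is identified with $(g(X_i))_{i\in A}$, and $\|g\|_N^2=N^{-1}\sum_{i\in A}g(X_i)^2$. For a vector $w$, we write $|w|$ for the vector of absolute values and $|w|_1,|w|_2$ for the usual norms. A covariance matrix satisfying (1.2) is called *admissible*.

We fix a maximal degree $r\ge0$. For $1\le m\le n$, let $P_m$ be the orthogonal projection of $\mathbb R^A$ onto the piecewise polynomials of degree at most $r$ on $m$ equal cells, so that $\hat f_m=P_mY$. Unless stated otherwise, $C$ denotes constants depending only on $(r,\gamma)$.

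For $s\in(k,k+1]$ with $k$ an integer, $\mathcal H_s(L)$ is the class of functions on $I$ such that $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{s-k}$. For an arbitrary $f^*$, set
$$\omega_k(h)=\sup_{x\in I}\ \inf_{\deg P\le k}\ \sup_{y\in I,\,|y-x|\le h}|f^*(y)-P(y)|.$$
This function is nondecreasing and vanishes at $0$. By Taylor's formula, $\omega_k(h)\le Lh^s$ if $f^*\in\mathcal H_s(L)$ and $s\le k+1$.

### 2.2 Capacity of a set of times

The matrix $\Gamma$ is positive definite, since it is a mixture of the matrices $(e^{-t|i-l|})$, $t>0$. Let $\kappa_\gamma=2/(1-\gamma)$. Ordering the elements of $S\subset A$ by their distance to $i$ gives
$$\sum_{l\in S}\Gamma_{il}\le\kappa_\gamma c\,|S|^{1-\gamma}. \tag{2.1}$$
The right-hand side therefore bounds the spectral radii of the principal submatrices $\Gamma_S$ and $\Sigma_S$. In the same way, if $\mu$ is the uniform probability on $q$ times at mutual distances at least $d$, then
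$$\max_i(\Gamma\mu)_i\le \frac{2c}{q}\Big(1+\sum_{l=1}^q(ld)^{-\gamma}\Big)\le\kappa_\gamma c\,\big(q^{-1}+(qd)^{-\gamma}\big). \tag{2.2}$$

The *capacity* of a nonempty set $K\subset A$ is defined by
$$1/\operatorname{Cap}(K)=\min\{\mu^t\Gamma\mu:\ \mu\text{ a probability on }K\}.$$
It is nondecreasing in $K$. If $K$ is contained in $T$ consecutive times, then $1/\operatorname{Cap}(K)\ge cT^{-\gamma}$.

### 2.3 Weighted estimators

Suppose that $f^*(X_i)$ is estimated by $w^tY$, with $w\in\mathbb R^A$. We set
$$\operatorname{cost}_i(w)=|w|^t\Gamma|w|+(\Gamma|w|)_i .$$
The first term bounds the variance of $w^tY$. The second bounds the absolute value of its covariance with $\varepsilon_i$.

Let $K_i(h)=\{l\in A:|X_l-X_i|\le h\}$ and $\Lambda=(r+1)(2r+1)^r$. For $k\le r$ and $h\ge0$, let $V_{k,i}(h)$ be the minimum of $\operatorname{cost}_i(w)$ over the vectors $w$ supported by $K_i(h)$ such that
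$$|w|_1\le\Lambda,\qquad \sum_l w_lP(X_l)=P(X_i)\quad\text{for every polynomial }P\text{ of degree at most }k. \tag{2.3}$$
For such a vector, the bias of $w^tY$ is at most $(1+\Lambda)\omega_k(h)$ in absolute value.

The function $V_{k,i}$ is a nonincreasing, right-continuous step function, computed from the design by convex programming. Taking $w^tY=Y_i$ shows that $V_{k,i}\le 2c$. For $k=0$, Lemma A.1 gives
$$V_{0,i}(h)\le 2/\operatorname{Cap}(K_i(h)). \tag{2.4}$$

## 3 Bounding the conditional risk of the penalized estimator

### 3.1 The models and the penalty

Let $v_j=2^jcN^{-\gamma}$, and let $J$ be the first integer with $v_J\ge2c$. For $k\le r$ and $0\le j\le J$, put
$$h_{k,j}(i)=\min\{h\ge0:V_{k,i}(h)\le v_j\},\qquad \min\emptyset=\infty .$$
When this number is finite, fix a vector $w^{k,j,i}$ achieving $V_{k,i}(h_{k,j}(i))$. List the indices $i$ with $h_{k,j}(i)<\infty$ by increasing value of $h_{k,j}(i)$, breaking ties by the index. Let $\mathcal G_{k,j}$ consist of the initial segments of this list whose cardinality is $\lceil aN4^{-j}\rceil$ for some $a\in\{0,\dots,4^j\}$. Since $h_{k,J}\equiv0$, we have $A\in\mathcal G_{k,J}$.

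A *local model* is a tuple $\lambda=(k,G_0,\dots,G_J)$ with $G_j\in\mathcal G_{k,j}$ and $G_J=A$. It assigns to $i$ the level $j(i)=\min\{j:i\in G_j\}$. Its estimator and its penalty are
$$\hat f_\lambda(X_i)=(w^{k,j(i),i})^tY,\qquad \operatorname{pen}(\lambda)=\frac3N\sum_{i\in A}v_{j(i)}. \tag{3.1}$$
We also keep the estimators $\hat f_m$. Writing $P_{m,i}$ for the $i$-th row of $P_m$, we give them the penalty
$$\operatorname{pen}(m)=\frac2N\sum_{i\in A}\operatorname{cost}_i(P_{m,i})+16\kappa_\gamma c\,\frac{\log m}{N^\gamma}. \tag{3.2}$$
The estimator $\tilde f$ minimizes $\|Y-\hat f_\nu\|_N^2+\operatorname{pen}(\nu)$, where $\nu$ runs over the local models and the integers $1,\dots,n$. There are at most $\exp(C\log^2(2N))$ local models; we make no claim of computational efficiency.

### 3.2 The oracle inequality

**Theorem 3.1.** *Assume (1.2). For every design and every function $f^*$,*
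$$\mathbb E_X\|\tilde f-f^*\|_N^2\le\min_m\Big\{3\,\mathbb E_X\|\hat f_m-f^*\|_N^2+4\operatorname{pen}(m)\Big\}+\frac{Cc}{N^{\gamma}}, \tag{3.3}$$
*where $\operatorname{pen}(m)\le Cc(m/N)^\gamma$. Moreover,*
$$\mathbb E_X\|\tilde f-f^*\|_N^2\le C\min_{k\le r}\ \frac1N\sum_{i\in A}\ \min_{h\ge0}\big\{\omega_k(h)^2+V_{k,i}(h)\big\}+\frac{Cc}{N^{\gamma}}. \tag{3.4}$$

Inequality (3.3) shows that $\tilde f$ satisfies (1.3). In (3.4), the bandwidth and the weights are optimized inside the sum. Pointwise adaptation usually costs a logarithm [12]. It costs none here because, by (2.1), the noise on a small set of indices has a small spectral radius.

### 3.3 Optimality for every design

For $s,L>0$, define
$$\psi_i=\min_{h\ge0}\Big\{L^2h^{2s}+\frac1{\operatorname{Cap}(K_i(h))}\Big\},\qquad \Psi(s,L)=\frac1N\sum_{i\in A}\psi_i .$$

**Theorem 3.2.** *The following statements hold for every design and every $L>0$.*

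1. *For every $s>0$, there is an admissible $\Sigma$ such that every estimator $\hat f$, even one that knows $(s,L,\Sigma)$, satisfies*
$$\sup_{f^*\in\mathcal H_s(L)}\mathbb E_X\|\hat f-f^*\|_N^2\ge a_s\Psi(s,L),$$
*where $a_s>0$ depends only on $s$.*
2. *For every $s\in(0,1]$ and every admissible $\Sigma$,*
$$\sup_{f^*\in\mathcal H_s(L)}\mathbb E_X\|\tilde f-f^*\|_N^2\le C\,(n/N)^\gamma\,\Psi(s,L).$$

Suppose that the design, or a fixed proportion of it, lies in $I$. Then $\Psi(s,L)$ is the minimax risk under (1.2) up to constants, and $\tilde f$ attains it simultaneously for all $s\le1$ and $L>0$. The constants do not depend on the design.

By (3.4), Item 2 extends to all $s\le r+1$ for the designs satisfying $V_{r,i}(Mh)\le M/\operatorname{Cap}(K_i(h))$ for all $i$ and $h$, with a constant depending on $M$. The next result shows that some restriction on the design or on the regularity is necessary.

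**Proposition 3.1.** *Let $c=1$. For arbitrarily large $n$, there exist a design in $I$ and positive numbers $L_0,L_1,R$ with the following properties, where risks are maximized over admissible $\Sigma$. The minimax risks over $\mathcal H_1(L_0)$ and over $\mathcal H_4(L_1)$ are both at most $R$. Every estimator has, on one of these two classes, a maximal risk of at least $C^{-1}n^{\min(\gamma,1-\gamma)/4}R$.*

We do not know the largest range of regularities over which adaptation is possible for every design.

### 3.4 Designs with an independent fraction

**Corollary 3.1.** *Assume (1.2) with a constant $c$. Let $(B_i)$ and $(U_i)$ be independent i.i.d. sequences, with $B_i$ Bernoulli of parameter $\beta>0$ and $U_i$ uniform on $I$. Assume that $X_i=U_i$ whenever $B_i=1$, the other design points being arbitrary. Then, for every $s\in(0,r+1]$,*
$$\sup_{f^*\in\mathcal H_s(L)}\mathbb E\|\tilde f-f^*\|_N^2=O(\varphi_n),$$
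*the loss being set to zero when $N=0$.*

A design can be realized in this form whenever the law of each $X_i$ given the past is at least $\beta$ times the uniform law on $I$. Neither stationarity nor mixing is required.

**Remark 3.1.** The gain does not come from the penalty alone. Take $\beta=1/2$, $X_i=i/n$ when $B_i=0$, $\Sigma=\Gamma$, $r=0$ and $f^*(x)=x$. Suppose that at least $n/4$ of the $B_i$ vanish.

Let $\ell_Q$ count the design points in a cell $Q$, and let $\ell_Q'$ count those with $B_i=0$. By the Cauchy–Schwarz inequality, the variance term of $\hat f_m$ is at least
$$\frac cn(1+n/m)^{-\gamma}\sum_Q\frac{(\ell_Q')^2}{\ell_Q}\ge\frac c{16}\Big(\frac m{2n}\Big)^\gamma .$$
For $m\le n/16$, at most $n/8$ grid points lie within $1/(32m)$ of $m$ given values, so the squared bias is at least $(32m)^{-2}/8$. Even the best regressogram therefore has a risk of order at least $n^{-2\gamma/(2+\gamma)}$, whereas $\tilde f$ attains $n^{-\min(2/3,\gamma)}$.

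## 4 Discussion on the penalty for $\rho$-dependent designs

In this section, $(X_i)$ is strictly stationary with values in $I$, and $c$ is a constant. As in [4], $\rho(k)$ is the supremum, over intervals $Q$, of the absolute correlation between $\mathbf 1_{X_1\in Q}$ and $\mathbf 1_{X_{k+1}\in Q}$. We assume that
$$\sum_{k\ge0}(1+k)^{-\gamma}\rho(k)<\infty. \tag{4.1}$$
For errors with autocovariances of order $k^{-\gamma}$, this is the condition of [4, Proposition 4.1]. Under that condition, for regressograms and stationary errors independent of the design, a heuristic argument in [4] suggests the penalty
$$\kappa_1\frac mn+\kappa_2\frac{\log m}{n^\gamma}. \tag{4.2}$$
An oracle inequality with this penalty would give the rate $\varphi_n$. No such inequality holds in general.

**Proposition 4.1.** *Let $r=0$, $f^*=0$, $c=1$ and $\Sigma=\Gamma$. There is a strictly stationary design, with uniform marginals and $\rho(k)\le2^{-k}$, such that for all constants $\kappa_1,\kappa_2\ge0$ the regressogram selected by (4.2) satisfies*
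$$\liminf_{n\to\infty}\mathbb E\|\hat f_{\hat m}-f^*\|_n^2>0 .$$

The rate itself can be recovered, except in one range of regularities.

**Theorem 4.1.** *Let $s\in(0,1]$, $L>0$ and $\theta=2s/(2s+1)$.*

1. *Assume (1.2) and (4.1). If $\theta<1/2$ or $\theta>\gamma$, then*
$$\sup_{f^*\in\mathcal H_s(L)}\mathbb E\|\tilde f-f^*\|_n^2=O(\varphi_n).$$
*If $\theta\in\{1/2,\gamma\}$, the same holds with $\varphi_n\log n$.*
2. *If $1/2<\theta<\gamma$, there exist a design satisfying (4.1), admissible matrices $\Sigma(\mathbf X_n)$ and $a>0$ such that, for infinitely many $n$,*
$$\inf_{\hat f}\sup_{f^*\in\mathcal H_s(L)}\mathbb E\|\hat f-f^*\|_n^2\ge n^a\varphi_n .$$

Experiment 11 of [4] satisfies (4.1) with $\gamma=3/5$. For a Lipschitz function, Item 1 gives the rate $n^{-3/5}$, against $n^{-6/13}$ from (1.3). The two counterexamples use non-ergodic designs, which the assumptions of [4] allow. In Item 2 the covariance depends on the design, as (1.2) permits.

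## A Proofs

### A.1 Three lemmas

The design is fixed in Sections A.1–A.3.

**Lemma A.1.** *Let $\mu$ achieve the minimum defining $\operatorname{Cap}(K)$. Then $(\Gamma\mu)_i\le1/\operatorname{Cap}(K)$ for all $i\in A$, with equality on $K$. Consequently (2.4) holds, and $\mathbf 1^t\Gamma_K^{-1}\mathbf 1=\operatorname{Cap}(K)$.*

*Proof.* The first-order conditions give $(\Gamma\mu)_i\ge1/\operatorname{Cap}(K)$ on $K$, with equality on the support of $\mu$. The function $t\mapsto c\sum_l\mu_l(1+|t-l|)^{-\gamma}$ is convex between consecutive points of this support, and decreases as $t$ moves away from its convex hull. Its maximum over $\mathbb R$ is therefore attained on the support. This proves the first claim. Taking $w=\mu$ gives (2.4), and $\Gamma_K^{-1}\mathbf 1=\operatorname{Cap}(K)\mu$ gives the last claim. ∎

**Lemma A.2.** *Let $S\subset A$, let $(w^i)_{i\in S}$ be fixed vectors, and put $u_i=(w^i)^tY-f^*(X_i)$. For $x>0$, with probability at least $1-2e^{-x}$,*
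$$2\Big|\sum_{i\in S}\varepsilon_iu_i\Big|\le\frac12\sum_{i\in S}u_i^2+2\sum_{i\in S}\operatorname{cost}_i(w^i)+8\kappa_\gamma c|S|^{1-\gamma}x. \tag{A.1}$$

*Proof.* Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $y(z)=y_0+Hz$ be an affine map. We first show that
$$\mathbb E\exp\big(Z^ty(Z)-|y(Z)|_2^2\big)\le\exp\big(\operatorname{tr}H+2\|H\|_F^2\big), \tag{A.2}$$
where $\|\cdot\|_F$ is the Frobenius norm. The left-hand side equals
$$(2\pi)^{-N/2}\int\exp\Big(-\tfrac12|z-y(z)|_2^2-\tfrac12|y(z)|_2^2\Big)dz.$$
By completing the square, this is at most $(\det G)^{-1/2}$, where $G=(\mathrm{Id}-H)^t(\mathrm{Id}-H)+H^tH$.

Let $(e_l)$ be an orthonormal eigenbasis of $G$, with eigenvalues $\sigma_l^2$. Then $\sigma_l$ is the norm of the vector $(e_l-He_l,He_l)\in\mathbb R^{2N}$. Hence
$$\sigma_l\ge2^{-1/2},\qquad \sigma_l-1\ge-e_l^tHe_l,\qquad(\sigma_l-1)^2\le2|He_l|_2^2 .$$
Since $\log\sigma\ge(\sigma-1)-(\sigma-1)^2$ for $\sigma\ge1/2$, summing over $l$ proves (A.2).

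Now assume $S\neq\emptyset$, write $\varepsilon=\Sigma^{1/2}Z$, and put $\varrho=\kappa_\gamma c|S|^{1-\gamma}$. Then $(\varepsilon_i)_{i\in S}=UZ$, where $U$ has operator norm at most $\sqrt\varrho$, and $u=\mathbb E_Xu+WZ$. By (1.2),
$$\|W\|_F^2\le\sum_{i\in S}|w^i|^t\Gamma|w^i|,\qquad|\operatorname{tr}(U^tW)|\le\sum_{i\in S}(\Gamma|w^i|)_i .$$
Apply (A.2) to $y=\pm U^tu/(4\varrho)$. Here $|y|_2^2\le|u|_2^2/(16\varrho)$ and $\|H\|_F^2\le\|W\|_F^2/(16\varrho)$. By Markov's inequality, for each sign, with probability at least $1-e^{-x}$,
$$\pm\frac{(UZ)^tu}{4\varrho}\le\frac{|u|_2^2}{16\varrho}+\frac{|\operatorname{tr}(U^tW)|}{4\varrho}+\frac{\|W\|_F^2}{8\varrho}+x .$$
Multiplying by $8\varrho$ gives (A.1). ∎

The third lemma is Assouad's argument (see [14]) with a suitable covariance. We write $\Phi$ for the standard normal distribution function.

**Lemma A.3.** *Let $(g_a)$ be finitely many functions on $I$ with disjoint supports. Put $t_a=\|g_a\|_\infty$ and $K_a=\{i\in A:g_a(X_i)\ne0\}$. There is an admissible $\Sigma$ such that the risk of any estimator, averaged over $f^*=\sum_a\pm g_a$ with independent uniform signs, is at least*
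$$\Phi(-1)\sum_{a:\ K_a\neq\emptyset,\ t_a^2\operatorname{Cap}(K_a)\le1}\|g_a\|_N^2 .$$

*Proof.* Take independent vectors $Z^a\sim\mathcal N(0,\Gamma_{K_a})$. Set $\varepsilon_i=g_a(X_i)Z^a_i/t_a$ on $K_a$ and $\varepsilon_i=0$ elsewhere, and let $f^*$ vanish outside $I$. This covariance is admissible.

Observing $Y$ on $K_a$ amounts to observing $\pm t_a\mathbf 1+Z^a$, and the other observations are independent of this vector and of its sign. By Lemma A.1, any guess of the sign is wrong with probability at least $\Phi(-t_a\operatorname{Cap}(K_a)^{1/2})$. Use the guess given by the one of $\pm g_a$ that is closer to the estimator on $K_a$. When it is wrong, $K_a$ contributes at least $\|g_a\|_N^2$ to the loss. ∎

We fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. For $\eta>0$ small enough, depending only on $s$, every function $\eta Lh^s\chi((\cdot-x)/h)$ belongs to $\mathcal H_s(L/2)$. A signed sum of such functions with disjoint supports belongs to $\mathcal H_s(L)$, because an increment involves at most two of them.

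### A.2 Proof of Theorem 3.1

Put $u_\nu=\hat f_\nu-f^*\in\mathbb R^A$.

*Step 1: the cross term.* We show that there is a random variable $\zeta\ge0$, with $\mathbb E_X\zeta\le CcN^{1-\gamma}$, such that for all models $\nu$,
$$2|\varepsilon^tu_\nu|\le\tfrac12|u_\nu|_2^2+N\operatorname{pen}(\nu)+\zeta. \tag{A.3}$$

For $\nu=m$, apply Lemma A.2 with $S=A$ and with $x+2\log m$ in place of $x$. By a union bound, (A.3) holds for all $m$ with $\zeta'=8\kappa_\gamma cN^{1-\gamma}\xi$ in place of $\zeta$, where $\xi\ge0$ and $\mathbb P_X(\xi>x)\le4e^{-x}$.

A local model partitions $A$ into the sets $S_j=G_j\setminus\bigcup_{l<j}G_l$. On $S_j$, its weights depend only on $(k,j,i)$. For fixed $j$, the number $M_j$ of possible pairs $(k,S_j)$ is at most $(r+1)\prod_{l\le j}(4^l+1)$, so that $\log(2M_j)\le C(j+1)^2$.

Let $\xi_j$ be the smallest $x\ge0$ for which (A.1) holds for all these pairs. Then $\mathbb P_X(\xi_j>x)\le2M_je^{-x}$, and hence
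$$\mathbb E_X\xi_j^{1/\gamma}\le C(j+1)^{2/\gamma}.$$
The inequality $a^{1-\gamma}b^\gamma\le a+b$ and the definition of $v_j$ give
$$8\kappa_\gamma c|S_j|^{1-\gamma}\xi_j\le v_j|S_j|+\zeta_j,\qquad\text{where }\ \zeta_j=(8\kappa_\gamma\xi_j)^{1/\gamma}\,2^{-j(1-\gamma)/\gamma}\,cN^{1-\gamma}.$$
Each cost on $S_j$ is at most $v_j$. Summing (A.1) over $j$, we get
$$2|\varepsilon^tu_\lambda|\le\tfrac12|u_\lambda|_2^2+3\sum_jv_j|S_j|+\sum_j\zeta_j .$$
Since $\gamma<1$, the series $\sum_j(j+1)^{2/\gamma}2^{-j(1-\gamma)/\gamma}$ converges. This proves (A.3) with $\zeta=\zeta'+\sum_j\zeta_j$.

*Step 2: comparison with a fixed model.* The selected model $\hat\nu$ minimizes $|u_\nu|_2^2-2\varepsilon^tu_\nu+N\operatorname{pen}(\nu)$. Using (A.3) for both $\hat\nu$ and $\nu$,
$$\tfrac12|u_{\hat\nu}|_2^2\le\tfrac32|u_\nu|_2^2+2N\operatorname{pen}(\nu)+2\zeta .$$
Thus, for every $\nu$,
$$\mathbb E_X\|\tilde f-f^*\|_N^2\le3\,\mathbb E_X\|\hat f_\nu-f^*\|_N^2+4\operatorname{pen}(\nu)+CcN^{-\gamma}. \tag{A.4}$$
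This contains (3.3).

*Step 3: the size of $\operatorname{pen}(m)$.* On a cell $Q$ containing $\ell_Q$ design points, $P_m$ equals $\sum_ae_ae_a^t$ for at most $r+1$ orthonormal vectors $e_a$. By (2.1), each of the two sums
$$\sum_{i:X_i\in Q}|P_{m,i}|^t\Gamma|P_{m,i}|\qquad\text{and}\qquad\sum_{i:X_i\in Q}(\Gamma|P_{m,i}|)_i\le\sum_a|e_a|^t\Gamma|e_a|$$
is at most $(r+1)\kappa_\gamma c\,\ell_Q^{1-\gamma}$. As in [4], concavity gives $\sum_Q\ell_Q^{1-\gamma}\le m^\gamma N^{1-\gamma}$. Since $\log m\le m^\gamma/\gamma$, we obtain $\operatorname{pen}(m)\le Cc(m/N)^\gamma$.

*Step 4: a good local model.* Fix $k$ and let $R_i=\min_h\{\omega_k(h)^2+V_{k,i}(h)\}$. Set
$$G_j^*=\{i:\ h_{k,j}(i)<\infty,\ \omega_k(h_{k,j}(i))^2\le v_j\}.$$
Since $\omega_k$ is nondecreasing, $G_j^*$ is an initial segment of the list at level $j$, and it contains every $i$ with $R_i\le v_j$. Also $G_J^*=A$. Taking $a=\lfloor4^j|G_j^*|/N\rfloor$, we find $G_j\in\mathcal G_{k,j}$ such that
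$$G_j\subset G_j^*,\qquad|G_j^*\setminus G_j|\le N4^{-j},\qquad G_J=A .$$

Let $\lambda$ be the resulting model. Because $i\in G^*_{j(i)}$, the squared bias of $\hat f_\lambda(X_i)$ is at most $(1+\Lambda)^2v_{j(i)}$. Its variance is at most $v_{j(i)}$. Finally, $v_{j(i)}=v_0+\sum_{j<j(i)}v_j$, and $j<j(i)$ implies $i\notin G_j$. Therefore
$$\sum_iv_{j(i)}\le Nv_0+\sum_jv_j\Big(\#\{i:R_i>v_j\}+N4^{-j}\Big)\le3Nv_0+2\sum_iR_i .$$
Applying (A.4) to $\lambda$ proves (3.4). ∎

### A.3 Proof of Theorem 3.2

Item 2 follows from (3.4) with $k=0$, from (2.4), and from $\psi_i\ge cn^{-\gamma}$.

For Item 1, let
$$h_i=\inf\{h>0:\ L^2h^{2s}\operatorname{Cap}(K_i(h))\ge1\}\in(0,\infty).$$
Then $\psi_i\le2L^2h_i^{2s}$. Since $K_l(h)\subset K_i(h+|X_i-X_l|)$, we also have $|h_i-h_l|\le|X_i-X_l|$.

We cover the design greedily. At step $a$, choose an uncovered point $X_i$ with the largest $h_i$. Call it $x_a$, put $\tau_a=h_i$, and cover all points within $\tau_a/4$ of $x_a$. Set
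$$g_a=\eta L\tau_a^s\,\chi\big((\cdot-x_a)/\tau_a\big),$$
where $\eta\le2^{-s}$ is as in Section A.1. The definition of $h_i$, applied at radius $\tau_a/2$, gives $t_a^2\operatorname{Cap}(K_a)\le1$. A point $X_l$ first covered at step $a$ has $h_l\le\tau_a$, so $g_a(X_l)^2\ge\eta^2\psi_l/2$. Hence
$$\sum_a\|g_a\|_N^2\ge\eta^2\Psi(s,L)/2 .$$

Suppose that $a<b$ and that the supports of $g_a$ and $g_b$ meet. Then
$$|x_a-x_b|\le(\tau_a+\tau_b)/2\le\tau_b+|x_a-x_b|/2,$$
so $|x_a-x_b|\le2\tau_b$. The centers $x_1,\dots,x_b$ are at mutual distances larger than $\tau_b/4$, so there are at most $15$ such indices $a$ for each $b$. The functions $g_a$ can thus be split into $16$ families, each with disjoint supports. Apply Lemma A.3 to the family with the largest sum $\sum\|g_a\|_N^2$. This gives Item 1 with $a_s=\Phi(-1)\eta^2/32$. ∎

### A.4 Proof of Proposition 3.1

*The design.* Let $n=2\ell^2$ with $\ell$ large. Put
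$$\sigma^2=\ell^{-\gamma},\qquad\eta=\ell^{-\min(\gamma,1-\gamma)/2},\qquad\delta=\eta\tau^3,$$
where $\tau>0$ is chosen last, small enough in terms of $n$. Let $x_b=b/(\ell+1)$ for $1\le b\le\ell$.

Cut the first $\ell^2$ times into $\ell$ windows of length $\ell$. In window $b$, the times congruent to $1,2,3$ modulo $\lceil\ell^{1-\gamma}\rceil$ are sent respectively to the *auxiliary sites* $x_b+\tau-\tau^2$, $x_b+\tau$ and $x_b+\tau+\tau^2$. The other times of the window are sent to $x_b+\delta$. The last $\ell^2$ times visit $x_1,\dots,x_\ell$ cyclically.

We take $L_0=D_n\tau^{-2}$ and $L_1=D_n\tau^{-5}$, where $D_n$ is fixed below and does not depend on $\tau$.

*Upper bounds.* By (2.2), the sample mean at $x_b$ has variance at most $C(\ell^{-1}+\ell^{-2\gamma})\le C\eta^2\sigma^2$. The sample mean at an auxiliary site has variance at most $C\sigma^2$, and these sites carry a proportion at most $C\ell^{\gamma-1}\le C\eta^2$ of the design. It remains to estimate $f^*(x_b+\delta)$.

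On $\mathcal H_1(L_0)$, use the sample mean at $x_b$. Its bias is at most $L_0\delta\le D_n\tau$. On $\mathcal H_4(L_1)$, use cubic interpolation of the sample means at $x_b$ and at its three auxiliary sites. The bias is at most $CL_1\delta\tau^3\le CD_n\tau$. As $\tau\to0$, the Lagrange weights tend to $(1,\eta/2,-\eta,\eta/2)$. For small $\tau$, both minimax risks are therefore at most $R=C\eta^2\sigma^2$.

*Lower bound.* Let $g_0(x)=(1-|x-\tau|/\tau^2)_+$. Let $p$ be the cubic polynomial equal to $1$ at $\tau$ and to $0$ at $0$ and $\tau\pm\tau^2$, and let $g_1(x)=p(x)\chi((\ell+1)x)$. The coefficients of $p$ are $O(\tau^{-5})$. For small $\tau$, the two functions agree at these four nodes, while $g_0(\delta)=0$ and $g_1(\delta)=-\eta'$ with $\eta'\in[\eta/2,1]$.

In scenario $j\in\{0,1\}$, the regression function is
$$f_j=t\sum_b\xi_b\,g_j(\cdot-x_b),\qquad t^2=\sigma^2/(2\eta'),$$
with independent standard Gaussian $\xi_b$. Choose $D_n$ so that $f_0\in\mathcal H_1(L_0)$ and $f_1\in\mathcal H_4(L_1)$ whenever $\max_b|\xi_b|\le n$.

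The error equals $Z_b$ at all visits of $x_b+\tau$, equals $Z_b'$ at all visits of $x_b+\delta$, and vanishes elsewhere. The centered Gaussian pairs $(Z_b,Z_b')$ are independent of each other and of $(\xi_b)$. Their covariance is
$$\frac{\sigma^2}2\begin{pmatrix}1&-1\\-1&1+\eta'\end{pmatrix}\ \text{ in scenario }0,\qquad\frac{\sigma^2}2\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ in scenario }1 .$$
Both choices are admissible, because $\Gamma_{il}\ge\sigma^2$ within a window. In both scenarios, the observations at $(x_b+\tau,x_b+\delta)$ are independent centered Gaussian pairs with covariance
$$\begin{pmatrix}t^2+\sigma^2/2&-\sigma^2/2\\-\sigma^2/2&(1+\eta')\sigma^2/2\end{pmatrix},$$
and all other observations vanish. So $Y$ has the same law in the two scenarios.

Let $\|\cdot\|_\circ^2$ be the contribution of the sites $x_b+\delta$ to $\|\cdot\|_n^2$. We have $\|f_0\|_\circ=0$. With probability tending to one, $\max_b|\xi_b|\le n$ and $\sum_b\xi_b^2\ge\ell/2$, and then $\|f_1\|_\circ^2\ge\eta\sigma^2/32$. For any estimator $\hat f$, the event $\{\|\hat f\|_\circ^2\ge\eta\sigma^2/128\}$ has the same probability in both scenarios. In one of them, with probability at least $1/2-o(1)$, the regression function therefore lies in its class and the loss is at least $\eta\sigma^2/128$. The result follows, since $1/\eta=(n/2)^{\min(\gamma,1-\gamma)/4}$. ∎

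### A.5 Proof of Corollary 3.1

Constants may now also depend on $c,\beta,s,L$. Let $m=\lceil n^{1/(2s+1)}\rceil$, and split each of the $m$ regular cells into $2r+1$ equal pieces. Cut time into $b=\lfloor n/d\rfloor$ blocks of length $d=\lceil(2r+1)m/\beta\rceil$.

For a given piece, each block contains a time $i$ with $B_i=1$ and $U_i$ in that piece with probability at least $1-e^{-1}$, independently over blocks. By Hoeffding's inequality, outside an event of probability $O(1/n)$, every piece is visited in at least $b/2$ blocks and $N\ge\beta n/2$. On the exceptional event, (3.4) with $h=0$ bounds the conditional risk by a constant.

Outside this event, keep for each piece one visit in every second visited block. By (2.2), the uniform probability $\mu$ on these times satisfies
$$\max_i(\Gamma\mu)_i\le C(m/n+n^{-\gamma}).$$

Fix $i\in A$, and let $\mu_0,\dots,\mu_r$ be the probabilities attached to pieces $1,3,\dots,2r+1$ of the cell of $X_i$. Draw one time from each of them, and form the Lagrange weights for interpolation at $X_i$ from the corresponding design points. These weights are bounded by $(2r+1)^r$ in absolute value. Their expectation $w$ satisfies (2.3) with $k=r$, and $|w|\le(2r+1)^r\sum_a\mu_a$. Hence $V_{r,i}(1/m)\le C(m/n+n^{-\gamma})$. Since $\omega_r(1/m)\le Lm^{-s}$, inequality (3.4) completes the proof. ∎

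### A.6 Proof of Proposition 4.1

Draw an integer $T$ with $\mathbb P(T=\ell)=2^{-\ell}$, $\ell\ge1$. Given $T=\ell$, repeat each term of an i.i.d. uniform sequence $\ell$ times, and shift time uniformly modulo $\ell$. This design is stationary with uniform marginals. The coefficient $\rho(k)$ is the probability that times $1$ and $k+1$ belong to the same run, which is at most $\mathbb P(T>k)=2^{-k}$.

Since $\|Y-\hat f_m\|_n^2=\|Y\|_n^2-\|\hat f_m\|_n^2$, we have, for every $m$,
$$\|\hat f_{\hat m}\|_n^2\ge\|\hat f_m\|_n^2-\kappa_1m/n-\kappa_2n^{-\gamma}\log m .$$
Condition on $T=\ell$ and take $m=\lfloor n/\ell\rfloor$. The sample contains at least $m-1$ complete runs and meets at most $m+2$ runs. A complete run is alone in its cell with probability at least $(1-1/m)^{m+1}$. It then contributes at least $\ell^{1-\gamma}/n$ to $\mathbb E_X\|\hat f_m\|_n^2$. Therefore
$$\liminf_n\mathbb E\|\hat f_{\hat m}\|_n^2\ge2^{-\ell}\big(e^{-1}\ell^{-\gamma}-\kappa_1\ell^{-1}\big),$$
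which is positive for $\ell$ large enough. ∎

### A.7 Proof of Theorem 4.1

Constants may depend on all the parameters that do not vary with $n$.

*Item 1.* By Theorem 3.2, it suffices to bound $\mathbb E\Psi(s,L)$. Let $h_*$ be the smallest number of the form $2^{-j}$ with $h_*^{2s}\ge\max(n^{-\theta},n^{-\gamma})$. Then $h_*^{2s}\asymp\varphi_n$ and $1/(nh_*)\le h_*^{2s}$.

Consider the dyadic cells $Q$ of length $h\in[h_*,1]$ with $p_Q=\mathbb P(X_1\in Q)>0$. Let $\ell_Q$ be the number of design points in $Q$, and put
$$T_h=h^{-2s/\gamma}\le n,\qquad e_Q=\sum_{|i-l|\le T_h}\Gamma_{il}\mathbf 1_{X_i\in Q}\mathbf 1_{X_l\in Q}.$$
Using the uniform probability on the visits of $Q$, we get
$$\psi_i\le(L^2+c)h^{2s}+e_Q/\ell_Q^2\qquad\text{if }X_i\in Q. \tag{A.5}$$
We have $\mathbb P(X_i\in Q,X_l\in Q)\le p_Q^2+\rho(|i-l|)p_Q$. By (4.1), $\sum_{k<n}\rho(k)\le Cn^\gamma$, so $\operatorname{Var}(\ell_Q)\le Cn^{1+\gamma}p_Q$. Condition (4.1) and Chebyshev's inequality then give
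$$\mathbb Ee_Q\le Cnp_Q\big(1+p_QT_h^{1-\gamma}\big),\qquad\mathbb P(\ell_Q<np_Q/2)\le\min\big(1,Cn^{\gamma-1}/p_Q\big). \tag{A.6}$$

Call $Q$ *bad* if $\ell_Q<np_Q/2$ and $e_Q>h^{2s}\ell_Q^2$. The cell $I$ is not bad. For each $i$, apply (A.5) to the smallest cell containing $X_i$ that is not bad. This cell satisfies $e_Q/\ell_Q^2\le h^{2s}+2e_Q/(np_Q\ell_Q)$. Either it has length $h_*$, or its half containing $X_i$ is bad. Hence
$$\Psi(s,L)\le C\Big(h_*^{2s}+\sum_Q\frac{e_Q}{n^2p_Q}+\sum_{Q\text{ bad}}|Q|^{2s}\frac{\ell_Q}n\Big).$$
By (A.6), the expectation of the first sum is at most $C\sum_h\big(1/(nh)+T_h^{1-\gamma}/n\big)\le C\varphi_n$, both series being geometric.

Let $\Delta_h$ be the expected contribution of the cells of length $h$ to the second sum. On a bad cell, $\ell_Q\le h^{-s}\sqrt{e_Q}$. By the Cauchy–Schwarz inequality,
$$\Delta_h\le\frac{h^s}n\sum_{|Q|=h}\big(\mathbb Ee_Q\ \mathbb P(\ell_Q<np_Q/2)\big)^{1/2}.$$
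By (A.6), the product in parentheses is at most $Cnp_Q$, and also at most $Cn^\gamma(1+p_QT_h^{1-\gamma})$. Since $\sum_{|Q|=h}\sqrt{p_Q}\le h^{-1/2}$, we obtain
$$\Delta_h\le Cn^{-1/2}h^{s-1/2}\qquad\text{and}\qquad\Delta_h\le Cn^{\gamma/2-1}\big(h^{s-1}+h^{s-1/2}T_h^{(1-\gamma)/2}\big). \tag{A.7}$$

If $\theta<1/2$, that is $s<1/2$, the first bound gives $\sum_h\Delta_h\le Cn^{-1/2}h_*^{s-1/2}\le Ch_*^{2s}$. If $\theta=1/2$, it gives the same bound with a factor $\log n$.

If $\theta\ge\gamma$, then $h_*\asymp n^{-\gamma/(2s)}$ and $T_{h_*}\asymp n$. Put $a=1-\gamma/\theta\ge0$, so that $1/(nh_*)\asymp n^{-\gamma-a}$. Each term of the second bound in (A.7) is a power of $h$, and is thus largest at $h_*$ or at $1$. At $h_*$, the two terms are of orders $n^{-\gamma-a}$ and $n^{-\gamma-a/2}$. At $1$, both are of order $n^{\gamma/2-1}\le n^{\gamma/(2s)-1}=n^{-\gamma-a}$. So $\sum_h\Delta_h\le Cn^{-\gamma-a/2}\log n$, and Item 1 follows.

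*Item 2.* For $m=2^j$, choose powers of two
$$b\asymp m^\tau,\qquad q\asymp m^{2s}b,\qquad T\asymp m^{2s/\gamma},$$
and put $d=T/q$ and $n=mbq\asymp m^{2s+1}b^2$. Since $\theta<\gamma<1$, we can fix $\tau>0$ so small that, for all large $j$,
$$2\le b\le d,\qquad2T\le n,\qquad n^{1-\gamma}\le m .$$

We first build one process for each such $j$. Cut $\mathbb Z$ into periods of length $2n$, and each period into windows of length $T$. All the random choices below are independent.

- In each window, split the multiples of $b$ into $d/b$ arithmetic progressions with $q$ terms and step $d$. Each progression receives one uniform point of $I$, which is the design point at all its times.
- In each period, choose at random one half of each of the $m$ regular cells, and let $G$ be the union of the chosen halves. Given $G$, the remaining times of the period receive i.i.d. uniform points of $G$.
- Shift time uniformly modulo $2n$.

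This process is stationary, and its marginals are uniform given the shift. For an interval $Q\subset I$ of length $p$, we have $\big|2|G\cap Q|-p\big|\le\min(p,1-p,1/m)$. Thus $\operatorname{Var}(2|G\cap Q|)\le2p(1-p)/m$. The coefficients $\rho_j$ of the process therefore satisfy, for $k\ge1$,
$$\rho_j(k)\le\frac2m\mathbf 1_{k<2n}+\frac1b\mathbf 1_{\{d\text{ divides }k,\ k<T\}}.$$
It follows that
$$\sum_k(1+k)^{-\gamma}\rho_j(k)\le C\big(1+n^{1-\gamma}/m+qT^{-\gamma}/b\big)\le C,$$
uniformly in $j$. The design is obtained by drawing $j$ once, with probability proportional to $j^{-2}$, and running process $j$. All the processes have the same marginal, so their covariances average, and (4.1) holds.

Fix $j$ and the corresponding $n$. Let $x_a$ be the centers of the $2m$ half-cells, and put $g_a=\eta m^{-s}\chi(2m(\cdot-x_a))$. These functions do not depend on the design. Choose the constant $\eta$ so small that all their signed sums belong to $\mathcal H_s(L)$ and that $\eta^2m^{-2s}T^\gamma\le c$. Take $\Sigma(\mathbf X_n)$ from Lemma A.3.

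With probability at least $C^{-1}j^{-2}$, process $j$ is drawn and the sample lies within one period. The sample then contains at least $m/2$ complete progressions and meets at most $2m$ progressions. Consider a complete one. With conditional probability at least $\frac14(1-\frac1{2m})^{2m}\ge\frac1{16}$, its point falls in the middle half of a half-cell that lies outside $G$ and receives no other progression of the sample. The corresponding function satisfies
$$t_a^2\operatorname{Cap}(K_a)\le\eta^2m^{-2s}T^\gamma/c\le1,\qquad\|g_a\|_n^2=\eta^2m^{-2s}q/n .$$
Integrating Lemma A.3 over the design, we find that the maximal risk of any estimator is at least $C^{-1}j^{-2}m^{-2s}/b$.

On the other hand, $\varphi_n\asymp n^{-\theta}\asymp m^{-2s}b^{-2\theta}$. The ratio of the two is at least $C^{-1}j^{-2}b^{2\theta-1}$. Since $\theta>1/2$, this exceeds a fixed positive power of $n$ for all large $j$. ∎
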